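# NEARLY OPTIMAL DIRECTIONS FOR GAUSSIAN IMPORTANCE SAMPLING FROM PILOT PATHS AND PAYOFF EVALUATIONS

Claude

*Autonomous unpublished manuscript*

Options driven by high-dimensional Gaussian vectors are often priced by importance sampling and stratification along a few directions. We show how to find nearly the best directions for any nonnegative integrable payoff, given payoff evaluations and pilot paths from the payoff-weighted distribution. Suppose some unbiased rule with nonnegative weights, which changes the sampling law along only $k$ directions, attains mean absolute relative error $\epsilon$ with $N$ paths. For any $0<\theta\le1$, we find $O(k\theta^{-1}\log(2/\theta))$ directions along which importance sampling attains error $O(\epsilon/\theta)$ with $N^{1+\theta}\epsilon^{-O(1)}$ paths. In real arithmetic, the cost of the search is polynomial in the dimension, $N$, $1/\epsilon$, and the logarithm of a resolution parameter of the payoff. It does not otherwise depend on how rarely the option pays. Under a complexity hypothesis of unique games type, the number of directions is optimal up to the logarithmic factor. A central step is a sharp entropy inequality that replaces a random choice of directions by one fixed subspace, for all payoffs at once.

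KEY WORDS: Monte Carlo methods, importance sampling, stratification, rare events, dimension reduction, entropy inequalities

## 1. INTRODUCTION

This paper gives a procedure for choosing the directions along which to change the sampling distribution in a Gaussian simulation. We compare it with every combination of importance sampling and stratification along $k$ directions, and the measure of comparison is the number of paths needed to price the option. The payoff need not be convex or continuous, and no small-noise limit is taken.

Glasserman, Heidelberger, and Shahabuddin (1999) showed that a change of drift followed by stratification along very few directions can reduce variance by orders of magnitude. They chose the drift by a large deviations argument. They regarded exact optimization of the stratification directions as impractical, and solved that problem for a quadratic log-payoff. Their work raises a general question: if an option can be priced efficiently by acting on a few directions, can such directions be found efficiently?

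We answer this question when two operations are available. The first is evaluation of the payoff. The second is drawing a *pilot path* from the Gaussian law weighted by the payoff. In applications, pilot paths would come from acceptance–rejection or, approximately, from a Markov chain. They show where the payoff is earned, but come with no normalizing constant. This is a substantive assumption, and Section 6 shows that evaluations alone do not suffice.

The following payoff shows the difficulty:

$$G(z)=\cosh(bz_1)\Big[2+\sin\Big(T\sum_{i=2}^n z_i^2\Big)\Big].\tag{1.1}$$

The bracket is a stylized contract feature that changes the payoff abruptly but only by a bounded factor. Tilting $z_1$ by $\cosh(bz_1)$ gives relative variance bounded uniformly in $b$, $T$, and $n$. A rule that leaves the law of $z_1$ unchanged needs $e^{b^2/2-O(b)}$ paths. Yet for large $T$, the second-moment matrix of $\nabla\log G$ under the payoff-weighted law ranks $z_1$ last.

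Our procedure has three parts. The first adds Gaussian noise to the path, fastest in the directions where this destroys the least information about the payoff, and ranks directions by how long they survive. This controls an *average* of the log-likelihood ratio, whereas sample size depends on its upper tail. The second part therefore repeats the ranking with more weight on the paths served badly so far. The third part merges the many resulting subspaces into one, with a dimension that does not grow with their number.

Several lines of work address the choice of directions. Guasoni and Robertson (2008) carry the optimal drift to continuous time. Étoré et al. (2011) and Arandjelović and Cheridito (2026) optimize stratification directions numerically; the latter also exhibit suboptimal local optima. Zahm et al. (2022) minimize a gradient-based upper bound on relative entropy, and Uribe et al. (2021) apply that approach to rare events. Example (1.1) shows that the minimizer of the bound can be far from the best subspace. Diakonikolas et al. (2024) use function evaluations to compete with the best sufficiently regular function of $k$ linear forms. Their error is additive and measured under the Gaussian law, so it does not give relative accuracy for rare payoffs at a comparable cost. We know of no earlier guarantee of the kind in Theorem 2.1.

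We borrow several ideas. The relation between sample size and the tail of the likelihood ratio is due to Chatterjee and Diaconis (2018). Adaptive anisotropic smoothing appears in Hristache et al. (2001). Our ranking argument combines isotropic position, used for subspace recovery by Hardt and Moitra (2013), with a charging scheme of local-ratio type (Bar-Yehuda and Even 1985). The reweighting is a form of smooth boosting (Servedio 2003). The merging step is related to entropic Brascamp–Lieb inequalities (Carlen and Cordero-Erausquin 2009) and to operator scaling (Garg et al. 2018).

Section 2 states the main theorem. Section 3 develops the entropy calculations, and Section 4 uses them to rank and merge directions. Section 5 assembles the procedure and proves the theorem. Section 6 gives lower bounds, Section 7 concludes, and two proofs are deferred to an Appendix.

## 2. IMPORTANCE SAMPLING ALONG A SUBSPACE

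### 2.1. Preliminaries

Let $\gamma$ be the standard normal law on $\mathbf R^n$, and let $G\ge0$ be a measurable payoff with price $c=\int G\,d\gamma\in(0,\infty)$. Pilot paths are independent draws from $\nu=G\gamma/c$. A prime denotes transposition, $\preceq$ is the semidefinite order, and $\xi$ is always an independent standard normal vector. We write $P_W$ for the orthogonal projection onto a subspace $W$. A *density along* $W$ is a probability density with respect to $\gamma$ that depends on $z$ only through $P_Wz$.

DEFINITION 2.1. An *$N$-path rule along $W$* is an estimator

$$\hat c=\sum_{i=1}^N\omega_i(Z^i)G(Z^i),$$

where $Z^i$ has a density $q_i$ along $W$, the functions $\omega_i$ are nonnegative, and $\sum_i\omega_iq_i=1$ on $\{G>0\}$. The paths may be dependent. The *error* of the rule is $E|\hat c-c|/c$.

These rules are unbiased. With $\dim W=k$, they include any change of drift followed by stratification along $k-1$ directions, under any allocation of paths to strata. They also include mixtures of drifts lying in $W$, with antithetic or randomized quasi-Monte Carlo sampling. They do not include control variates.

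LEMMA 2.1. (i) *If an $N$-path rule has error at most $\epsilon$, then $q=N^{-1}\sum_iq_i$ satisfies $\nu\{G>4Ncq\}\le2\epsilon$.*

(ii) *Suppose a density $q$ is positive on $\{G>0\}$ and $\nu\{G>Kcq\}\le\alpha$. Then importance sampling with $N$ independent paths from $q$ has error at most $\sqrt{K/N}+2\alpha$.*

*Proof.* Put $Y_i=\omega_i(Z^i)G(Z^i)/c$. Unbiasedness gives $E(\sum_iY_i-1)^+\le\epsilon/2$. Since $\sum_iY_i\mathbf 1\{Y_i>2\}\le2(\sum_iY_i-1)^+$,

$$\int\sum_i\omega_iq_i\mathbf 1\{\omega_iG>2c\}\,d\nu\le\epsilon.$$

Where $G>4Ncq$, the terms excluded by the indicator sum to at most $2cNq/G<1/2$. The integrand therefore exceeds $1/2$ there, which proves (i).

For (ii), split $G/(cq)$ according to whether it exceeds $K$. Under $q$, the lower part has second moment at most $K$ and the upper part has mean at most $\alpha$. □

### 2.2. Near Optimality

We need a scale below which the payoff is nearly constant. Call $\tau\in(0,1/2]$ an *$\epsilon$-resolution* of $G$ if

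$$E\min\{1,G(\tilde Z)/G(Z)\}\ge1-\epsilon,\qquad Z\sim\nu,\quad\tilde Z=(1-\tau)Z+\sqrt{2\tau-\tau^2}\,\xi.\tag{2.1}$$

One minus this expectation equals $E|G(Z)-G(\tilde Z)|/(2c)$ computed with $Z\sim\gamma$. It tends to zero with $\tau$, so every payoff has an $\epsilon$-resolution. Only $\log(1/\tau)$ will enter the cost of the search. For a digital payoff on a distant half-space, one can take $\tau$ of order $\epsilon^2/\log(1/c)$.

For a subspace $U$, put

$$S_U=(1-\tau)P_U,\qquad K_U(z)=N(S_Uz,\,I-S_U^2).$$

This kernel perturbs a path slightly within $U$ and redraws it orthogonally to $U$. Let $q_U$ be the density of $\int K_U(z)\,\nu(dz)$ with respect to $\gamma$. It is a positive density along $U$. Finally, for $1\le k\le m$, define $\beta=\beta(k,m)$ by

$$\frac1\beta=\frac1{m+1}\sum_{j=k+1}^{m+1}\Big(1-\frac kj\Big).\tag{2.2}$$

We count operations in exact real arithmetic, allowing elementary functions, random draws, and symmetric eigendecompositions at polynomial cost.

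THEOREM 2.1. *Let $1\le k\le m<n$ and $0<\theta\le1$, and let $\epsilon>0$ satisfy $\epsilon_*:=400\beta\epsilon/\theta\le1$. Suppose that some $N$-path rule along a subspace of dimension at most $k$ has error at most $\epsilon$, and that $\tau$ is an $\epsilon$-resolution of $G$. Put*

$$N_*=\big\lceil(N/\epsilon^8)^{(1+\theta)\beta}\big\rceil.$$

*There is a randomized procedure which, given $k,m,N,\epsilon,\theta,\tau$, returns an $m$-dimensional subspace $U$. Its numbers of payoff evaluations, pilot paths, and other operations are bounded by a fixed polynomial in $n$, $N_*$, and $\log(1/\tau)$. With probability at least $1-\epsilon$, the subspace has both of the following properties.*

(i) *Importance sampling with $N_*$ independent paths from $q_U$ has error at most $\epsilon_*$.*

(ii) *If $M_0=c^{-2}\int G^2d\gamma<\infty$, the same holds for the explicit normal mixture $R^{-1}\sum_{i=1}^RK_U(Z^i)$ built from*

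$$R\ge N_*\Big(\frac{2m+4\log(M_0/\epsilon^2)}{\tau}\Big)^{m/2}$$

*new pilot paths. Here the error is also averaged over those paths.*

The proof is given in Section 5.

REMARKS 2.1. (i) With $x=k/(m+1)$, we have $1/\beta\ge1-x\log(e/x)$. Thus $\beta\le1+\theta/3$ for some $m=O(k\theta^{-1}\log(2/\theta))$. Using $\theta/3$ in the theorem gives the statement in the abstract, which is trivial if $m\ge n$ or $\epsilon_*>1$. One may also take $m=k$, for which $\beta=(k+1)^2$.

(ii) If some density along $k$ directions gives relative variance $V>0$ per path, then $N=\lceil V/\epsilon^2\rceil$ is admissible. Consider increasingly rare payoffs at fixed accuracy. Bounded $V$ gives bounded $N_*$, and $V=c^{-o(1)}$ gives $N_*=c^{-o(1)}$. Both conclusions hold with $m=k$, uniformly in $n$.

(iii) The mixture in part (ii) has size exponential in $m$, as does a grid of strata. The second moment $M_0$ of crude Monte Carlo enters its size only through a power of $\log M_0$.

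## 3. ENTROPY UNDER INCREASING NOISE

### 3.1. Level Sets

As in slice sampling (Neal 2003), we replace the payoff by its level sets. On $(0,\infty)\times\mathbf R^n$, define

$$\mu(dy,dz)=c^{-1}dy\,\gamma(dz),\qquad\chi(y,z)=\mathbf 1\{y<G(z)\}.$$

Then $P=\chi\mu$ is a probability measure. To sample it, draw a pilot path $Z$ and then draw $Y$ uniformly on $(0,G(Z))$. A *weight* is a measurable function $g$ with $0\le g\le\chi$ and $|g|:=\int g\,d\mu>0$. Write $E_g$ for expectation under $g\mu/|g|$.

For $0\preceq S\preceq I$, put $\Sigma=I-S$. Adjoin a vector $X$ with conditional law $N(SZ,S-S^2)$ given $(Y,Z)$. If $Z\sim\gamma$, then $X$ and $Z-X$ are independent, with covariances $S$ and $\Sigma$. Hence the conditional mean of $g$ given $(y,X=x)$ under $\mu$ is

$$g_S(y,x)=E\,g(y,x+\Sigma^{1/2}\xi).$$

For $S=P_W$ we have $X=P_WZ$, and we write $g_W(y,z)$ for this conditional mean. In particular, $\chi_W(y,z)$ is the probability that the payoff exceeds $y$ after $z$ is redrawn orthogonally to $W$.

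LEMMA 3.1. *Under the hypotheses of Theorem 2.1, let $W$ be the subspace of the given rule and let $S_0=(1-\tau)I$. Then*

$$P\{\chi_W<\epsilon/(4N)\}\le3\epsilon,\qquad P\{\chi_{S_0}(Y,X)<1/2\}\le2\epsilon.$$

*Proof.* With $q$ from Lemma 2.1(i), we have $P\{Y>4Ncq(Z)\}\le2\epsilon$. Conditioning on $P_WZ$, the rest of the first event has probability

$$c^{-1}\int\int_0^{4Ncq(z)}\chi_W\mathbf 1\{\chi_W<\epsilon/(4N)\}\,dy\,\gamma(dz)\le\epsilon.$$

The mean of $\chi_{S_0}(Y,X)$ under $P$ is the expectation in (2.1). Markov's inequality gives the second bound. □

Very small probabilities are expensive to estimate, so we truncate at a level $\kappa\in(0,1]$. For $0\le p\le1$, set

$$\lambda(p)=\log\frac{1+\kappa}{p+\kappa},\qquad\Lambda=\lambda(0),\qquad\Phi(p)=(p+\kappa)\log(1+p/\kappa)-p.$$

Note that $0\le\lambda(p)\le\min\{\Lambda,\log(1/p)\}$. Also $\Phi''(p)=1/(p+\kappa)$ and $0\le\Phi(p)\le p/(2\kappa)$. Define

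$$L_g(S)=E_g\,\lambda(\chi_S(Y,X)),\qquad H_g(S)=\int\Phi(g_S(y,X))\,d\mu.$$

The loss $L_g$ is what we want to make small. The entropy $H_g$ is easier to differentiate, and it is increasing in $S$ by Jensen's inequality.

LEMMA 3.2. *For every weight $g$ and every $0\preceq S\preceq I$,*

$$\Lambda-L_g(S)-1-\log(1/|g|)\le H_g(S)/|g|\le\Lambda-L_g(S).$$

*Proof.* We have $H_g(S)/|g|=E_g[\Phi(g_S)/g_S]$ and

$$\log(1+p/\kappa)-1\le\Phi(p)/p\le\log(1+p/\kappa)=\Lambda-\lambda(p).$$

Since $g_S\le\chi_S$, we also have $0\le\lambda(g_S)-\lambda(\chi_S)\le\log(\chi_S/g_S)$. Finally, Jensen's inequality gives $E_g\log(\chi_S/g_S)\le\log(1/|g|)$. □

### 3.2. The Rate of Entropy Loss

For $S\preceq S_0$, define

$$\Gamma_g(S)=\frac12\int\frac{\nabla g_S\nabla g_S'}{g_S+\kappa}\,d\mu,$$

where gradients are taken in $x$. For $D\succeq0$ and a subspace $W$, define the matrix $D^W$ by

$$v'D^Wv=\min_{w\in W}(v-w)'D(v-w).$$

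This is a shorted operator in the sense of Anderson and Trapp (1975). It is increasing and positively homogeneous in $D$, and $0\preceq D^W\preceq D$. It equals $D^{1/2}(I-\Pi)D^{1/2}$, where $\Pi$ projects onto $D^{1/2}W$. Therefore, with $D^+$ the pseudoinverse,

$$\operatorname{tr}(D^+D^W)\ge\operatorname{rank}D-\dim W.\tag{3.1}$$

LEMMA 3.3. *Let $S_t\succeq0$ be a continuous, piecewise linear path starting at $S_0$, with $dS_t/dt=-D_t\preceq0$. For every weight $g$ and every subspace $W$,*

$$H_g(S_0)-H_g(S_t)=\int_0^t\operatorname{tr}\big(D_s\Gamma_g(S_s)\big)ds,\tag{3.2}$$

$$\int_0^t\operatorname{tr}\big(D_s^W\Gamma_g(S_s)\big)ds\le H_g(I)-H_g(P_W).\tag{3.3}$$

*For $0\preceq S\preceq S_0$, we have $\operatorname{tr}(\Sigma\Gamma_g(S))\le|g|/(2\kappa)$. If also $0\preceq D\preceq\eta\Sigma$ and $D\preceq S$, then*

$$0\preceq\Gamma_g(S)-\Gamma_g(S-D)\preceq3\eta\kappa^{-2}|g|\,\Sigma^{-1}.\tag{3.4}$$

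The proof is in the Appendix. Inequality (3.3) allows a comparison with an unknown subspace. Whatever path we follow, the part of the entropy loss caused by $D^W$ is bounded by the loss of $W$ itself.

### 3.3. Descents

Both constructions in the next section use the following scheme, which we call a *descent* with step parameter $\eta\in(0,1]$.

Start with $S=S_0$, and let $V$ denote the range of the current $S$. At each step choose a matrix $B\succeq0$ with range $V$. Replace $S$ by $S-D$, where $D=hB$ and $h>0$ is the largest number such that $D\preceq\eta\Sigma$ and $D\preceq S$. We regard each step as a linear segment of unit duration.

The successive ranges are nested. Let $V_d$ be the one of dimension $d$, inserting intermediate subspaces if the rank drops by more than one. When the rank first becomes at most $d$, we have

$$S\preceq(1-\tau)P_{V_d}.\tag{3.5}$$

Each step raises $\log\det\Sigma$ by at least $\frac12\operatorname{tr}(\Sigma^{-1}D)$, and $\tau I\preceq\Sigma\preceq I$ throughout. Hence

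$$\sum_{\text{steps}}\operatorname{tr}(\Sigma^{-1}D)\le n_\tau:=2n\log(1/\tau).\tag{3.6}$$

Every step either lowers the rank or has $\operatorname{tr}(\Sigma^{-1}D)\ge\eta$. There are therefore at most $n+n_\tau/\eta$ steps.

## 4. RANKING AND MERGING DIRECTIONS

### 4.1. Ranking

Fix a weight $g$, and put $\delta=1/(4n_\tau)$ and $\eta=\delta\kappa^2/3$. Suppose that at each step we have a symmetric estimate $\hat\Gamma$ satisfying, in operator norm,

$$\big\|\Sigma^{1/2}\big(\hat\Gamma-\Gamma_g(S)/|g|\big)\Sigma^{1/2}\big\|\le\delta.\tag{4.1}$$

The *ranking descent* takes

$$A=\hat\Gamma+2\delta\Sigma^{-1},\qquad B=(P_VAP_V)^+,$$

and continues until the rank is at most $k$. Define

$$\pi_d=\frac{k}{d(d+1)},\qquad\text{so that}\qquad\sum_{d=k}^{j-1}\pi_d=1-\frac kj.\tag{4.2}$$

PROPOSITION 4.1. *If (4.1) holds at every step, then for every subspace $W$ of dimension at most $k$,*

$$\sum_{d=k}^m\pi_d\big[H_g(S_0)-H_g(P_{V_d})\big]\le H_g(I)-H_g(P_W)+|g|.$$

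*Proof.* By (4.1), $A$ is positive definite. By (4.1) and (3.4), throughout a step we have

$$A-4\delta\Sigma^{-1}\preceq\Gamma_g/|g|\preceq A,$$

where $\Sigma$ is taken at the start of the step. If $\dim V=j$, the entropy lost in the step is thus at most $|g|\operatorname{tr}(DA)=|g|hj$.

The range of $D^W$ lies in $V$, so (3.1) gives $\operatorname{tr}(D^WA)\ge h(j-k)$. The step therefore contributes at least

$$|g|h(j-k)-4\delta|g|\operatorname{tr}(\Sigma^{-1}D)$$

to the left side of (3.3). Let $\ell_j$ be the total entropy lost in steps with $\dim V=j$. Summing over steps and using (3.6) gives

$$\sum_{j>k}(1-k/j)\,\ell_j\le H_g(I)-H_g(P_W)+|g|.$$

By (3.5), $H_g(S_0)-H_g(P_{V_d})\le\sum_{j>d}\ell_j$. Multiply by $\pi_d$, sum over $d$, and use (4.2). □

### 4.2. Merging

The second descent takes a finite list of subspaces as its input. It never evaluates the payoff.

PROPOSITION 4.2. *Let $m<n$ and $0<\delta\le1$. Let $W_i$ be finitely many subspaces with coefficients $\alpha_i\ge0$ such that $\sum_i\alpha_i\le1$ and*

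$$\sigma:=\sum_i\alpha_i\Big(1-\frac{\dim W_i}{m+1}\Big)>0.$$

*In time polynomial in $n$, $1/\delta$, $\log(1/\tau)$, and the length of the list, one can find an $m$-dimensional subspace $U$ such that*

$$\sigma\big[H_g(S_0)-H_g(S_U)\big]\le\sum_i\alpha_i\big[H_g(I)-H_g(P_{W_i})\big]+\delta|g|/\kappa\tag{4.3}$$

*for all payoffs, all weights $g$, and all $\kappa\in(0,1]$.*

*Proof.* We run a descent with $\eta=1$ until the rank is at most $m$, and take $U=V_m$. Put

$$\mathcal T(B)=\sigma^{-1}\sum_i\alpha_iB^{W_i}.$$

This map is increasing and positively homogeneous. If $B$ has range $V$ and $j=\dim V\ge m+1$, then (3.1) gives

$$\operatorname{tr}\big(B^+\mathcal T(B)\big)\ge j\sigma^{-1}\sum_i\alpha_i(1-\dim W_i/j)\ge j.$$

To choose the direction of a step, iterate

$$B_0=\tau P_V,\qquad B_{r+1}=(1+\delta)\mathcal T(B_r)+\tau P_V.$$

All these matrices have range $V$. Since $B_1\succeq B_0$, the sequence is increasing. On $V$, the eigenvalues of $B_r^+B_{r+1}$ are thus at least one, and their sum is at least $(1+\delta)j$. Their product is then at least $1+\delta$. It follows that $\|B_r\|\ge\tau(1+\delta)^{r/n}$.

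Let $B$ be the first iterate with norm at least $(n+n_\tau)/\delta$. It is reached after polynomially many iterations. Since $hB\preceq I$, the step has $h\le\delta/(n+n_\tau)$. Multiplying $B_r\preceq B_{r+1}$ by $h$ and using $\tau P_V\preceq\Sigma$ yields

$$D\preceq(1+\delta)\mathcal T(D)+\frac{\delta}{n+n_\tau}\Sigma.$$

Insert this bound in (3.2) and apply (3.3) to each $W_i$. There are at most $n+n_\tau$ steps, and $\Sigma$ increases within each. The trace bound in Lemma 3.3 therefore shows that the last term contributes at most $\delta|g|/(2\kappa)$ in total. By (3.5) and $\sigma\le1$,

$$\sigma\big[H_g(S_0)-H_g(S_U)\big]\le(1+\delta)\sum_i\alpha_i\big[H_g(I)-H_g(P_{W_i})\big]+\frac{\delta|g|}{2\kappa}.$$

Each bracket on the right is at most $|g|/(2\kappa)$, and (4.3) follows. □

The limiting form of this result is of independent interest. For a density $p$ with respect to $\gamma$ with $\int p\log p\,d\gamma<\infty$, let $p_W$ be its conditional mean given $P_WZ$, and put

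$$\Delta(p,W)=\int p\log p\,d\gamma-\int p_W\log p_W\,d\gamma.$$

This is the relative entropy of $p$ with respect to the best density along $W$.

THEOREM 4.1. *Let $W$ be a random subspace of $\mathbf R^n$ taking finitely many values, with $E\dim W=k<m+1\le n$. There is a fixed $m$-dimensional subspace $U$ such that*

$$\Delta(p,U)\le\frac{m+1}{m+1-k}\,E\,\Delta(p,W)$$

*for every density $p$ of finite entropy. For all integers $0\le k\le m$, the constant is best possible.*

*Proof.* Apply Proposition 4.2 with $\tau=\delta\to0$, and pass to a subsequence along which the subspaces converge to some $U$. Take $G\equiv1$ and $g(y,z)=\mathbf 1\{y<1\}g_0(z)$, with $g_0$ continuous and valued in $[0,1]$. Then $H_g$ is continuous in $S$, so (4.3) passes to the limit.

The functions $\Phi(t)$ and $(t+\kappa)\log(t+\kappa)$ differ by an affine function. The limiting inequality is therefore the claim for $p$ proportional to $g_0+\kappa$. This covers all continuous densities bounded above and away from zero. Bounded approximation in $L^1(\gamma)$ extends it to bounded densities. Truncation and monotone convergence give the general case.

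For sharpness, let $W$ be uniform among the coordinate $k$-planes of $\mathbf R^{m+1}\subseteq\mathbf R^n$. Given $U$, choose a unit vector $u\in\mathbf R^{m+1}$ orthogonal to it, and let $p\gamma=N(u,I)$. Then $\Delta(p,U)=1/2$, while $E\Delta(p,W)=\frac12(1-k/(m+1))$. □

REMARK 4.1. If $EP_W\preceq\frac{k}{m+1}I$, the inequality holds even with $U=\{0\}$, by the Gaussian entropy form of the Brascamp–Lieb inequality. Theorem 4.1 removes this geometric condition at the price of conditioning on $m$ directions.

## 5. COMPUTING THE DIRECTIONS

This section proves Theorem 2.1. Set

$$M=(N/\epsilon^5)^{(1+\theta)\beta},\qquad\kappa=\frac1{M-1},\qquad a=\frac{16\beta\epsilon}{\theta},\qquad r=1+\log\frac1a.$$

Then $\Lambda=\log M\ge3$ and $16\epsilon\le a\le1/25$. Also put

$$L_0=\log2+\frac{2\epsilon\Lambda}a,\qquad L_1=L_0+\log\frac{4N}\epsilon+\frac{3\epsilon\Lambda}a+2r+1.$$

These choices ensure that

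$$\beta(L_0+L_1+2r+2)\le\Lambda-1.\tag{5.1}$$

Indeed, the expression in parentheses equals

$$\log(16N/\epsilon)+7+4\log(1/a)+7\epsilon\Lambda/a.$$

Its first three terms sum to at most $\log(N/\epsilon^5)-1$, and $\beta\log(N/\epsilon^5)=\Lambda/(1+\theta)$. Its last term, multiplied by $\beta$, is $7\theta\Lambda/16\le\theta\Lambda/(1+\theta)$.

### 5.1. The Procedure

Start with $s_0(y,z)=0$. Round $t=1,2,\ldots$ has three steps.

1. Form the weight $g_t=\chi/(1+e^{-s_{t-1}})$ and estimate $|g_t|$ to within $a/2$. Stop if the estimate is at most $3a/2$.
2. Run the ranking descent for $g_t$, obtaining subspaces $V_{t,k},\ldots,V_{t,m}$.
3. Define

$$x_t=\sum_{d=k}^m\pi_d\,\lambda(\chi_{V_{t,d}}),\qquad s_t=s_{t-1}+\frac{x_t-L_1-1}{\Lambda^2}.$$

Let $T$ be the number of completed rounds. Apply Proposition 4.2, with $\delta=\kappa$, to the subspaces $V_{t,d}$ with coefficients $\pi_d/T$, and return the resulting $U$. Summing (4.2) over $j=k+1,\ldots,m+1$ shows that

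$$\sigma=\sum_{d=k}^m\pi_d\Big(1-\frac d{m+1}\Big)=\frac1\beta.$$

Until Section 5.3, assume that all estimates have the required accuracy. Since $|g_1|=1/2$, we have $T\ge1$.

LEMMA 5.1. *We have $T\le4\Lambda^2/a$ and*

$$P\Big\{T^{-1}\sum_{t=1}^Tx_t\ge L_1+1\Big\}\le4a.$$

*Proof.* For any weight with $|g|\ge a$, Lemma 3.1 gives

$$L_g(S_0)\le L_0,\qquad L_g(P_W)\le\log(4N/\epsilon)+3\epsilon\Lambda/a.$$

For such a weight and any $S$, Lemma 3.2 then gives

$$\frac{H_g(S_0)-H_g(S)}{|g|}\ge L_g(S)-L_0-r,\qquad\frac{H_g(I)-H_g(S)}{|g|}\le L_g(S)+r.\tag{5.2}$$

In a completed round, $|g_t|\ge a$. Since $\sum_d\pi_d\le1$, Proposition 4.1 yields $E_{g_t}x_t\le L_1$.

Let $\Psi(s)=\log(1+e^s)$, so that $g_t=\chi\Psi'(s_{t-1})$. The bounds $\Psi''\le\Psi'$ and $\Psi'(s+u)\le e^{|u|}\Psi'(s)$ imply

$$\Psi(s+u)\le\Psi(s)+\Psi'(s)\big(u+\tfrac34u^2\big),\qquad|u|\le1/3.$$

Now $0\le x_t\le\Lambda$, and $L_1+1\le\Lambda$ by (5.1). The increment $u=s_t-s_{t-1}$ therefore satisfies $|u|\le1/\Lambda$ and $E_{g_t}u\le-1/\Lambda^2$. Each round lowers $E_P\Psi(s_t)$ by at least $a/(4\Lambda^2)$. This expectation starts at $\log2$ and stays positive, which bounds $T$.

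At termination $|g_{T+1}|\le2a$. Since $\Psi'(s)\ge1/2$ for $s\ge0$, we obtain $P\{s_T\ge0\}\le4a$. □

### 5.2. The Error

Take $S=S_U$ and define

$$\bar\lambda(y,z)=E[\lambda(\chi_S(y,X))\mid Z=z].$$

Let $g$ be the indicator of the set where $\chi=1$, $s_T<0$, and $\bar\lambda>\Lambda-1$. Suppose that $|g|\ge a$. Inequality (4.3) holds for all weights, so it applies to this one even though $g$ depends on $U$. Together with (5.2), it gives

$$\beta^{-1}\big[L_g(S_U)-L_0-r\big]\le E_g\Big[T^{-1}\sum_tx_t\Big]+r+1\le L_1+r+2.$$

By (5.1), $L_g(S_U)\le\Lambda-1$. But $L_g(S_U)=E_g\bar\lambda>\Lambda-1$, a contradiction. Hence $|g|<a$, and Lemma 5.1 gives

$$P\{\bar\lambda>\Lambda-1\}\le5a.\tag{5.3}$$

Let $\tilde Z=X+\Sigma^{1/2}\xi$, which has law $K_U(z)$ given $Z=z$. The function $\lambda$ is convex and decreasing. Thus $\bar\lambda(y,z)\le\Lambda-1$ implies

$$\Pr\{G(\tilde Z)>y\mid Z=z\}\ge(e-1)\kappa\ge1/M.$$

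By (5.3), outside a set of paths of $\nu$-measure at most $10a$, this holds for at least half of the levels $y\in(0,G(z))$. The kernel $K_U$ is reversible for $\gamma$, so at every such path

$$cq_U(z)=\int_0^\infty\Pr\{G(\tilde Z)>y\mid Z=z\}\,dy\ge\frac{G(z)}{2M}.$$

We have shown that

$$\nu\{G>2Mcq_U\}\le10a.\tag{5.4}$$

Since $N_*\ge M/\epsilon^3$, Lemma 2.1(ii) bounds the error by $\epsilon+20a\le\epsilon_*$. This proves part (i).

For part (ii), let $\hat q$ be the density of the empirical mixture. Let $p$ and $\hat p$ be the Lebesgue densities of the $U$-marginals of $q_U\gamma$ and $\hat q\gamma$, so that $\hat q/q_U=\hat p/p$. Each mixture component has marginal density at most $(2\pi\tau)^{-m/2}$. Chebyshev's inequality gives

$$\Pr\{\hat p(u)<p(u)/2\}\le\frac{4(2\pi\tau)^{-m/2}}{R\,p(u)}.$$

Put $\varrho^2=2m+4\log(M_0/\epsilon^2)$. The Cauchy–Schwarz inequality and a chi-square tail bound give

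$$\nu\{|P_Uz|>\varrho\}\le\big(M_0\,2^{m/2}e^{-\varrho^2/4}\big)^{1/2}\le\epsilon.$$

On $\{G\le2Mcq_U\}$, we have $\nu\le2Mq_U\gamma$. The ball of radius $\varrho$ in $U$ has volume at most $(2\varrho)^m$, so

$$E\,\nu\{G\le2Mcq_U,\ |P_Uz|\le\varrho,\ \hat q<q_U/2\}\le\frac{8M}{R}\Big(\frac{\varrho^2}{\tau}\Big)^{m/2}\le\epsilon.$$

With (5.4), this gives $E\,\nu\{G>4Mc\hat q\}\le10a+2\epsilon$. Applying Lemma 2.1(ii) conditionally on the new pilot paths bounds the error by $20a+5\epsilon\le\epsilon_*$.

### 5.3. The Cost

The numbers of rounds, descent steps, and merging iterations are polynomial in $n$, $M$, and $\log(1/\tau)$. It remains to obtain the estimates.

Each value $\chi_V(y,z)$ is a probability that can be estimated by redrawing $z$ orthogonally to $V$ and evaluating $G$. The value $g_t(y,z)$ is a function of at most $mT$ such probabilities, with Lipschitz constant at most $T/\kappa$ in the maximum norm. It can therefore be computed to any inverse-polynomial accuracy at polynomial cost. The same is true of $|g_t|=E_Pg_t$. These probabilities involve $G$ but no earlier weights, so the depth of nesting does not grow with $t$.

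For (4.1), write $g=g_t$ and, given $(Y,X)$, put

$$p=E_\xi\,g(Y,X+\Sigma^{1/2}\xi),\qquad v=E_\xi\big[\xi\,g(Y,X+\Sigma^{1/2}\xi)\big]=\Sigma^{1/2}\nabla g_S.$$

With the convention $0/0=0$,

$$\frac{\Sigma^{1/2}\Gamma_g(S)\Sigma^{1/2}}{|g|}=\frac1{2|g|}E_P\Big[g(Y,Z)\frac{vv'}{p(p+\kappa)}\Big].\tag{5.5}$$

Hölder's inequality gives $|v|^2\le\sqrt3\,p^{3/2}$. Hence replacing the denominator by $(p+\zeta)(p+\kappa)$ changes the matrix inside the expectation by at most $\sqrt\zeta/\kappa$ in norm. After this replacement, the matrix is bounded and Lipschitz in $(p,v)$ on $\{p\ge0,\ |v|\le2\}$, with constants polynomial in $1/\zeta$ and $1/\kappa$.

Since $|g|\ge a$, an inverse-polynomial $\zeta$ suffices. We estimate $p$, $v$, and the outer expectation by sample means, using fresh draws each time. All the variables averaged are bounded or sub-Gaussian, with polynomial constants. Polynomial sample sizes and a union bound therefore make all estimates accurate with probability at least $1-\epsilon$. Neither $c$ nor $\tau^{-1}$ appears in these sample sizes.

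To keep the time bound when an estimate fails, return an arbitrary subspace if some $A$ is not positive definite or the bound on $T$ is exceeded. This completes the proof of Theorem 2.1. □

## 6. LOWER BOUNDS

Pilot paths cannot simply be dropped. Consider $G(z)=\mathbf 1\{u'z>b,\ |z|^2\le2n\}$, where $u$ is a unit vector and $n$ is large relative to $b^2$. Conditional sampling along $u$ has bounded relative variance. If $u$ is uniform on the sphere, however, any given point pays with probability at most $e^{-b^2/4}$. A procedure using evaluations alone therefore needs at least of order $e^{b^2/4}$ of them to see a nonzero payoff.

The loss in the exponent of $N$ is also unavoidable, under a complexity hypothesis. Bansal and Khot (2009) derive the following statement from their variant of the unique games conjecture. We use the formulation in Bazzi and Norouzi-Fard (2015, Theorem 4).

**Hypothesis BK.** For every $\delta>0$ and positive integer $Q$, it is NP-hard to distinguish the following two kinds of bipartite graph with $n$ vertices on each side.

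- *Structured:* each side splits into $Q$ numbered blocks of size at least $(1-\delta)n/Q$, and left block $i$ has no edge to right block $j$ when $i>j$.
- *Expanding:* any two sets of $\delta n$ vertices on opposite sides are joined by an edge.

THEOREM 6.1. *Assume Hypothesis BK and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $K\ge1$, $C\ge1$, and $0<\beta_0<K/(K-1)$, where the upper bound is infinite if $K=1$. Consider randomized algorithms with the access of Theorem 2.1 whose bit complexity is polynomial in $n$, $N$, $1/\epsilon$, and $\log(1/\tau)$.*

*No such algorithm has the following guarantee: whenever an $N$-path rule along $k$ directions has error at most $\epsilon$, it returns, with probability at least $2/3$, a subspace of dimension at most $Kk$ along which some rule with at most $N^{\beta_0}\epsilon^{-C}$ paths has error at most $C\epsilon$.*

The proof is in the Appendix. Under these hypotheses, an exponent $1+\theta$ for all $k$ requires $K\ge1+1/\theta$. Theorem 2.1 attains it with $K=O(\theta^{-1}\log(2/\theta))$.

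## 7. CONCLUDING REMARKS

Given pilot paths, good sampling directions can be found whenever they exist, at a cost polynomial in the dimension, the number of paths they require, and the logarithmic resolution of the payoff. This is a result about complexity. We have not optimized the degree of the polynomial or the powers of $1/\epsilon$, analyzed rounding, or tested the procedure numerically.

The guarantee concerns mean absolute error. It does not bound the variance, which may be dominated by paths too unlikely to appear in a pilot sample. It remains open whether stronger access to the payoff yields a comparable guarantee for the variance, and whether the logarithmic gap between Theorems 2.1 and 6.1 can be closed.

## APPENDIX

*Proof of Lemma 3.3.* Fix $y$ and a segment $S-sD$. Since $I-S\succeq\tau I$, the function $p=g_{S-sD}$ is smooth in $x$ with bounded derivatives. Traversing the segment backward, we may realize $X$ as a Brownian motion with covariance rate $D$. Then $p(X)$ and its spatial derivatives are martingales. For a vector $F$ of such functions and a smooth $\psi$, Itô's formula gives

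$$-\frac d{ds}E\,\psi(F(X))=\frac12\sum_{i,j}E\big[\psi_{ij}(F)\,\nabla F_i'D\nabla F_j\big].\tag{A.1}$$

In each application below the right side is nonnegative, so we may integrate over $y$. Taking $\psi=\Phi(p)$ proves (3.2).

For (3.3), put $u=p+\kappa$ and $\tilde u=(g_W)_{S-sD}+\kappa$, and take

$$\psi=u\log(u/\tilde u)-u+\tilde u\ge0.$$

Write $|v|_D^2=v'Dv$. Since $\nabla\tilde u\in W$, the right side of (A.1) is

$$\frac12E\frac{|\nabla p-(u/\tilde u)\nabla\tilde u|_D^2}{u}\ge\frac12E\frac{\nabla p'D^W\nabla p}{u}.$$

The left side of (3.3) is thus at most the value of $\int\psi\,d\mu$ at $S_0$. By joint convexity of $\psi$, this is at most its value at $S=I$. There $\tilde u$ is the conditional mean of $u$ given $(y,P_WZ)$, so that value is $H_g(I)-H_g(P_W)$.

Next, Gaussian differentiation gives

$$\Sigma^{1/2}\nabla g_S=E[\xi g],\qquad\Sigma^{1/2}\nabla^2g_S\,\Sigma^{1/2}=E[(\xi\xi'-I)g],$$

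where $g$ is evaluated at $(y,x+\Sigma^{1/2}\xi)$. Because $g^2\le g$, the Cauchy–Schwarz inequality bounds their squared norms by $g_S$ and $2g_S$, respectively. The first bound and $\int g_S\,d\mu=|g|$ give the trace estimate.

For (3.4), fix $v$ with $v'\Sigma^{-1}v=1$ and put $w=v'\nabla p$. Apply the two bounds at $S-sD$, noting that $\Sigma+sD\succeq\Sigma$. This gives

$$w^2\le p,\qquad|\nabla p|_D^2\le\eta p,\qquad|\nabla w|_D^2\le2\eta p.$$

Now (A.1) with $\psi=w^2/(2u)$ yields

$$0\le-\frac d{ds}v'\Gamma_g(S-sD)v=\frac12\int\frac{|\nabla w-(w/u)\nabla p|_D^2}{u}\,d\mu\le\eta\int\Big(\frac{2p}u+\frac{p^2}{u^3}\Big)d\mu\le\frac{3\eta|g|}{\kappa^2}.$$

Integrating over $0\le s\le1$ completes the proof. □

*Proof of Theorem 6.1.* Choose a rational $\rho<1/K$ and a number $0<\rho_0<\rho$ with $\beta_0(1-\rho_0)<1$. Let $Q$ be the denominator of $\rho$, and put $\epsilon=1/(10C)$. We choose a large constant $J$ below, and then a constant

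$$0<\delta\le\min\{1/(40J),\,(\rho-\rho_0)/2\}\quad\text{with}\quad K(\rho+\delta)<1-2\delta.$$

Limits are taken as the size $n$ of the graph tends to infinity.

*The payoff.* Use one coordinate for each left vertex, one dummy coordinate treated as adjacent to every right vertex, and a selector coordinate $z_0$. For each right vertex with $d$ adjacent coordinates, list the integer vectors $(1,t,\ldots,t^{d-1})$, $t=1,\ldots,\lceil n/\delta\rceil$, supported on those coordinates. Let $B$ be the largest norm in the resulting list. Put

$$\sigma=((n+1)B)^{-(n+1)},\qquad T=\lceil2^nB/\sigma\rceil.$$

Divide $[0,1)$ into equal intervals indexed by $J$-tuples from the list. Let the fractional part of $Tz_0$ select a tuple $(\omega_1,\ldots,\omega_J)$, and define

$$G(z)=\prod_{i=1}^J\mathbf 1\big\{\operatorname{frac}(T^i\omega_i'z)<1/2\big\}.$$

Since $\log T$ is polynomial in $n$, there is an $\epsilon$-resolution with $\log(1/\tau)$ polynomial in $n$.

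For a subspace $U$, let $\bar U$ be its sum with the $z_0$-axis. Call a listed vector *far* if its distance from $\bar U$ is at least $\sigma$, and *near* otherwise. Suppose all selected vectors are far. Let $s\ne0$ be a fixed integer vector whose last nonzero entry is $s_j$. Then

$$\operatorname{dist}\Big(\sum_is_iT^i\omega_i,\ \bar U\Big)\ge T^j\sigma-|s|_1T^{j-1}B\to\infty.$$

Hence, given $P_{\bar U}Z$ under $\gamma$, every nonconstant Fourier coefficient of the $J$ fractional parts tends to zero. The convergence is uniform in $U$, the tuple, and the conditioning value. The $J$ indicators are therefore asymptotically independent fair bits under that conditional law.

Taking $U=\{0\}$ shows that $c\to2^{-J}$ and that the tuple is asymptotically uniform under $\nu$. In particular, pilot paths can be generated to polynomial precision by acceptance–rejection.

*Subspaces with few near vectors.* Suppose at most a fraction $2\delta$ of the list is near. Let $\mathcal F$ be the event that all selected vectors are far, so that $\nu(\mathcal F)\ge0.9$ for large $n$. If an $N'$-path rule along $U$ has error at most $1/10$, Lemma 2.1(i) supplies a density $q$ along $U$ with

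$$0.7\le\nu\big(\mathcal F\cap\{1\le4N'cq\}\big)\le4N'\int_{\mathcal F}Gq\,d\gamma\le8N'2^{-J}.$$

Thus

$$N'\ge2^J/12.\tag{A.2}$$

*Structured graphs.* Put $k=\lfloor(\rho+\delta)n\rfloor+2$. Let $W$ be spanned by the selector, the dummy coordinate, and the first $\rho Q$ left blocks. It has dimension at most $k$ and contains at least a fraction $\rho-\delta$ of the list.

Sample $z_0$ from its original law, and then condition on the indicators with $\omega_i\in W$ being one. This defines a density $q$ along $W$. If $J_W$ of the selected vectors lie in $W$, then $G/(cq)\le2\cdot2^{J-J_W}$ for large $n$.

For large $J$, a binomial tail bound gives $\nu\{J_W<\rho_0J\}\le\epsilon/4$, uniformly over the permitted $\delta$. By Lemma 2.1(ii),

$$N=\big\lceil8\epsilon^{-2}2^{(1-\rho_0)J}\big\rceil$$

paths give error at most $\epsilon$. Take $J$ also large enough that $N^{\beta_0}\epsilon^{-C}<2^J/12$. By (A.2), a successful run of the algorithm must return a subspace for which more than a fraction $2\delta$ of the list is near.

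*Expanding graphs.* Any $p\le n+1$ linearly independent listed vectors have Gram determinant at least one. Their smallest singular value is therefore at least $(\sqrt pB)^{-(p-1)}>\sqrt p\,\sigma$, so they cannot all lie within $\sigma$ of a subspace of dimension less than $p$. If $\dim U\le Kk$, the near vectors thus span at most $Kk+1<(1-2\delta)n$ dimensions for large $n$.

If a right vertex has more than $n$ near vectors, then all its adjacent coordinates lie in this span, by the Vandermonde determinant. Expansion allows at most $\delta n$ such vertices. For every other right vertex, at most a fraction $\delta$ of its vectors are near. Altogether, at most a fraction $2\delta$ of the list is near.

Running the algorithm for its allotted time and counting the near vectors thus distinguishes the two kinds of graph in randomized polynomial time. This contradicts the hypotheses. □
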